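# Estimation of a cumulative distribution function under informative interval censoring "case 1" via serial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under interval censoring "case 1", the distribution function $F$ of the lifetimes cannot be identified from i.i.d. data if the inspection time depends on the lifetime in an unknown way. We show that serial dependence of the lifetimes removes this obstruction. Let each inspection time be drawn from an unknown kernel given the corresponding lifetime. Under a completeness condition, both the kernel and the law of the lifetimes are nonparametrically identified. The condition is also necessary for Markov chains whose transition density is bounded above and below. We then correct a hard thresholding wavelet estimator by solving a convex problem, and prove that it attains the minimax rate under the uniform risk. Above an explicit smoothness threshold for the kernel, informative censoring leaves this rate unchanged.

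**Key words and phrases:** Interval censoring, Informative censoring, Identifiability, Strong mixing, Volterra equation, Minimax rate.

**AMS 2000 Subject Classifications:** 62G05, 62G20, 62N01.

## 1 Introduction

We work with the following version of the interval censoring "case 1", or current status, model. The lifetimes $X=(X_i)_{i\in\mathbb Z}$ form a strictly stationary process in $[0,1]$, with marginal distribution function $F$. Given $X$, the inspection times $U_i$ are independent and $U_i$ has density $k(\cdot,X_i)$ on $[0,1]$. We observe
$$Y_i=(U_i,\delta_i),\qquad \delta_i=\mathbf 1_{\{X_i\le U_i\}},\qquad i=1,\dots,n .$$
The law of $X$ and the kernel $k$ are unknown, and we wish to estimate $F$. The censoring is *informative* when $k(u,x)$ depends on $x$.

The nonparametric theory usually assumes that $X_i$ and $U_i$ are independent. Under this assumption, Brunel and Comte [1] obtained adaptive estimators for i.i.d. data. Chesneau and Willer [2] treated exponentially strongly mixing data with the warped wavelets of [11], and obtained the squared $\mathbb L_2$ rate $(\ln n/n)^{2s/(2s+1)}$ for smoothness $s$. Their application shows how restrictive the assumption is. There $X_i$ is the onset time of a tumor and $U_i$ is the time of death, and the data come from a study of informative censoring [7].

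With i.i.d. data the assumption cannot be dropped (see [18] for right censoring). A common remedy is to specify the copula of $(X_i,U_i)$, as in [20]. Under right censoring, the copula can also be estimated within a parametric family [4], or within the Archimedean family if an excluded covariate is available [17].

We show that the serial dependence treated as a nuisance in [2] can replace the independence assumption. Our results are the following.

* Under a completeness condition on $X$, the kernel and the whole law of $X$ are identified. No covariate, copula model or Markov property is needed. For an increasing transform of a Gaussian process, one nonzero autocorrelation suffices. For a large class of Markov chains the condition is necessary.
* If $F$ has smoothness $s$, $k$ has smoothness $r$, and the transition from $X_0$ to $X_1$ has degree of ill-posedness $\nu$, then the minimax squared uniform risk is of order
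$$\Big(\frac{\ln n}{n}\Big)^{2s/(2s+1)}+\Big(\frac{\ln n}{n}\Big)^{(r+1)/(r+\nu+2)} .$$
In particular, the rate of noninformative censoring is retained if and only if $r+1\ge 2s(\nu+1)$.

Two existing ideas are used. The first, due to D'Haultfœuille [5], is to identify inverse probability weights through an instrument that is complete in the sense of [12]. Related arguments for dependent right censoring appear in [21] and [22]. In those problems the variable of interest is observed exactly with positive probability. Here it never is, and we replace the inverse probabilities by signed weights solving a Volterra equation.

The second idea is that dependence can identify latent variable models. See [10] for three measurements under injectivity assumptions, [9] for two measurements under support restrictions, and [8] for hidden Markov chains with unknown additive noise. To our knowledge, neither the identification theorem nor the minimax rate below was known for current status data.

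Section 2 states the assumptions. Section 3 introduces the weights and the wavelet basis, and Section 4 the estimator. The results are in Section 5 and their proofs in Section 6.

## 2 Notations and assumptions

For $\sigma>0$, $\mathcal H^\sigma$ is the space of functions on $[0,1]$ or $[0,1]^2$ with bounded derivatives up to order $m=\lceil\sigma\rceil-1$, those of order $m$ being $(\sigma-m)$-Hölder. Thus $\mathcal H^1$ is the Lipschitz class. We put $\mathcal H^0=\mathbb L_\infty$. The norm $\|\cdot\|_{BV}$ is the uniform norm plus the total variation, and $\rho_n=\sqrt{\ln n/n}$.

### 2.1 Assumptions on the densities

A measurable kernel $k$ is *admissible* if
$$\|k\|_\infty<\infty,\qquad \sup_u\|k(u,\cdot)\|_{\mathcal H^1}<\infty,\qquad \inf_x k(x,x)>0. \tag{2.1}$$
Identification requires nothing more of $k$. For estimation, we fix $r\ge2$ and $1\le s\le r+1$, and suppose that $F$ has a density $f$ and
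$$\|k\|_{\mathcal H^r}\le L,\qquad \inf_x k(x,x)\ge 1/L,\qquad \|F\|_{\mathcal H^s}\le L,\qquad f\ge 1/L. \tag{2.2}$$

### 2.2 Assumptions on the dependence structure

We call $X$ *complete* if, for every Lipschitz function $\eta$,
$$\mathbb E\big(\eta(X_0)\mid X_j,\ j\ne0\big)=0\ \text{ a.s.}\quad\Longrightarrow\quad \eta(X_0)=0\ \text{ a.s.} \tag{2.3}$$
For example, let $X$ be a strictly increasing transform of a stationary Gaussian process that is not i.i.d. Then (2.3) holds: condition on one correlated coordinate and use the completeness of the Gaussian location family.

For estimation, we assume that the coefficients
$$a_m=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge m)\big\}$$
satisfy
$$\sum_{m\ge1}a_m\le L. \tag{2.4}$$

Rates of convergence also require a quantitative form of (2.3). For a function $g$ and a finite signed measure $\mu$ on $[0,1]$, set $\Phi_\mu(v)=\mu([0,v])$ and
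$$N(g)=\sup_I |I|^{-1/2}\Big|\int_I g\Big|,\qquad \|\mu\|_\circ=|\mu([0,1])|+N(\Phi_\mu), \tag{2.5}$$
where $I$ runs over the subintervals of $[0,1]$. This is a Hölder norm of order $-3/2$. For bounded measurable $\eta$, let
$$\mu_i^\eta(A)=\mathbb E\big(\eta(X_0)\mathbf 1_{\{X_i\in A\}}\big),\qquad i=0,1.$$
We say that $X$ has *degree of ill-posedness at most* $\nu\ge0$ if, for all such $\eta$,
$$\|\mu_0^\eta\|_\circ\le L\,\|\mu_1^\eta\|_\circ^{\vartheta}\,\|\eta\|_\infty^{1-\vartheta},\qquad \vartheta=\frac{3}{3+2\nu}. \tag{2.6}$$
This expresses that one transition smooths by at most $\nu$ derivatives. Lemma 6.3 verifies it in two examples, in which $p\in(0,1]$.

**Example A.** With probability $p$, $X_1=X_0$. Otherwise $X_1$ is an independent draw from $F$. Here $\nu=0$.

**Example B.** $X_0$ is uniform. With probability $p$, $X_1$ is the reflection into $[0,1]$ of $X_0+T$, where $T$ is independent of $X_0$ and has characteristic function $(1+t^2)^{-\nu/2}$. Otherwise $X_1$ is an independent uniform variable. Laplace increments correspond to $\nu=2$.

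We denote by $\mathcal M(s,r,\nu,L)$ the set of models $(X,k)$ satisfying (2.2), (2.4) and (2.6).

## 3 Volterra weights and wavelets

Integrals are oriented, so that $\int_x^t=-\int_t^x$. For a function $v$ on $[0,1]\times\{0,1\}$, put
$$\bar v(x)=\mathbb E(v(Y_0)\mid X_0=x)=\int_x^1v(u,1)k(u,x)\,du+\int_0^xv(u,0)k(u,x)\,du .$$
Under (2.1), $\|\bar v\|_{BV}\le C\|v\|_1$, and $\bar v$ is Lipschitz when $v$ is bounded.

A *weight* is a pair $\theta=(\lambda,\kappa)$ of bounded measurable functions on $[0,1]^2$ and $[0,1]$. Its *residual* is
$$\eta_\theta(t,x)=k(t,x)+\int_x^t\lambda(t,u)k(u,x)\,du-\kappa(t). \tag{3.1}$$
By Lemma 6.1, every admissible $k$ has a weight $\theta_k=(\lambda_k,\kappa_k)$ with zero residual, where $\kappa_k(t)=k(t,t)$.

Two consequences of Fubini's theorem drive the method. First, for a finite signed measure $\mu$, let $h_\mu(u)=\int_{[0,u]}k(u,x)\mu(dx)$. Then
$$h_\mu(t)+\int_0^t\lambda(t,u)h_\mu(u)\,du=\kappa(t)\Phi_\mu(t)+\int_{[0,t]}\eta_\theta(t,x)\,\mu(dx). \tag{3.2}$$
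For $\mu=dF$, the function $h=h_\mu$ is the observable subdensity of $U_0$ on $\{\delta_0=1\}$. So a weight with zero residual transforms $h$ into $F$.

Second, for bounded $\varphi$, let
$$\xi_{\theta,\varphi}(u,d)=\varphi(u)+\int_0^1\varphi(t)\big\{\lambda(t,u)(d-\mathbf 1_{\{u>t\}})-\kappa(t)\big\}dt .$$
This function does not involve $k$, and
$$\bar\xi_{\theta,\varphi}(x)=\int_0^1\varphi(t)\eta_\theta(t,x)\,dt. \tag{3.3}$$
Hence $\xi_{\theta_k,\varphi}(Y_0)$ is orthogonal to every function of the other observations. This property allows $\theta_k$ to be estimated.

We use the boundary-corrected Daubechies functions $\phi_{j,\ell},\psi_{j,\ell}$, $j\ge\tau$, $0\le\ell<2^j$, of [3], with more than $r$ vanishing moments. They satisfy $\|\phi_{j,\ell}\|_1\le C2^{-j/2}$ and $\sum_\ell|\phi_{j,\ell}|\le C2^{j/2}$, and likewise for $\psi_{j,\ell}$. If $\|g\|_{\mathcal H^\sigma}\le1$ with $0<\sigma\le r$, then
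$$|\langle g,\psi_{j,\ell}\rangle|\le C2^{-j(\sigma+1/2)},\qquad \Big\|g-\sum_\ell\langle g,\phi_{j,\ell}\rangle\phi_{j,\ell}\Big\|_\infty\le C2^{-j\sigma}. \tag{3.4}$$

## 4 Estimators

We first estimate $h$ by hard thresholding, as in [6] and [2]. Let
$$\hat\alpha_{\tau,\ell}=\frac1n\sum_{i=1}^n\delta_i\phi_{\tau,\ell}(U_i),\qquad \hat\beta_{j,\ell}=\frac1n\sum_{i=1}^n\delta_i\psi_{j,\ell}(U_i),$$
$$\hat h=\sum_\ell\hat\alpha_{\tau,\ell}\phi_{\tau,\ell}+\sum_{j=\tau}^{j_1}\sum_\ell\hat\beta_{j,\ell}\mathbf 1_{\{|\hat\beta_{j,\ell}|\ge K\rho_n\}}\psi_{j,\ell}, \tag{4.1}$$
where $2^{j_1}\le n/\ln n<2^{j_1+1}$ and $K=K(r,L)$ is large enough.

We next estimate the weight. Write $\Theta(t,x)=\int_t^x\lambda(t,u)du$. Let $\mathcal T$ be the convex set of continuous weights such that, for all $t$ and $x$,
$$\|\lambda(t,\cdot)\|_{\mathcal H^{r-1}}\le R,\qquad \|\Theta(\cdot,x)\|_{\mathcal H^r}\le R,\qquad \|\kappa\|_{\mathcal H^r}\le R,\qquad \kappa\ge1/R,$$
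with $R=R(r,L)$ given by Lemma 6.1.

Let $\mathcal D_n$ be the set of pairs $(\phi_{j,\ell},w)$ such that either $w\equiv1$ or $w(u,d)=d\,|I|^{-1/2}\mathbf 1_I(u)$ for a dyadic interval $I$, and
$$2^j\ge(\ln n)^4,\qquad 2^j\|w\|_\infty^2\le n/\ln n .$$
Write
$$\mathsf P_n(v,w)=\frac1{n-1}\sum_{i=1}^{n-1}v(Y_i)w(Y_{i+1}),\qquad \mathsf P(v,w)=\mathbb E\big(v(Y_0)w(Y_1)\big).$$
Let $\hat\theta=(\hat\lambda,\hat\kappa)$ minimize over $\mathcal T$, within $1/n$, the convex contrast
$$\mathcal C_n(\theta)=\max_{(\varphi,w)\in\mathcal D_n}|\mathsf P_n(\xi_{\theta,\varphi},w)|. \tag{4.2}$$
A measurable choice exists, since $\mathcal T$ is separable and $\mathcal C_n$ is continuous for the uniform norm. Our estimator is
$$\hat F(t)=\frac1{\hat\kappa(t)}\Big(\hat h(t)+\int_0^t\hat\lambda(t,u)\hat h(u)\,du\Big). \tag{4.3}$$
Its construction uses $r$ and $L$, but neither $s$ nor $\nu$.

## 5 Identifiability and performances of $\hat F$

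### 5.1 Theoretical results

**Theorem 5.1** *(i) Let $(X,k)$ and $(\tilde X,\tilde k)$ be two models with admissible kernels and the same law of $(Y_i)_{i\in\mathbb Z}$. If $X$ is complete, then $\tilde X$ has the same law as $X$, and $\tilde k(\cdot,x)=k(\cdot,x)$ a.e. for $F$-almost every $x$.*

*(ii) Let $X$ be a stationary Markov chain whose transition density is bounded and bounded away from zero. If $X$ is not complete, there are an admissible $k$ and a stationary process $\tilde X$ with $\tilde F\ne F$ such that $(X,k)$ and $(\tilde X,1)$ give the same law of $(Y_i)_{i\in\mathbb Z}$.*

In (i), the competing process $\tilde X$ need not be complete. For the chains in (ii), $F$ is identified under every admissible kernel if and only if (2.3) holds.

**Theorem 5.2** *Let $r\ge2$, $1\le s\le r+1$ and $\nu\ge0$, and let $\hat F$ be (4.3). There exists $C>0$ such that, for $n$ large enough,*
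$$\sup_{\mathcal M(s,r,\nu,L)}\mathbb E\|\hat F-F\|_\infty^2\le C\left\{\Big(\frac{\ln n}{n}\Big)^{2s/(2s+1)}+\Big(\frac{\ln n}{n}\Big)^{(r+1)/(r+\nu+2)}\right\}.$$
*Without (2.6), we still have $\mathbb E\|\hat F-F\|_\infty^2\to0$ for every model satisfying (2.2), (2.4), and (2.3) with conditioning on $X_1$ alone.*

**Theorem 5.3** *Let $r\ge2$, $1\le s\le r+1$, $\nu\ge0$, and let $L$ be large enough. There exists $c>0$ such that, for $n$ large enough,*
$$\inf_{\check F}\sup_{\mathcal M(s,r,\nu,L)}\mathbb E\|\check F-F\|_\infty^2\ge c\left\{\Big(\frac{\ln n}{n}\Big)^{2s/(2s+1)}+\Big(\frac{\ln n}{n}\Big)^{(r+1)/(r+\nu+2)}\right\},$$
*where the infimum is over all estimators. This remains true if $U_1$ is known to be uniform. The first term is a lower bound even if $k\equiv1$ is known.*

The second term is therefore the exact price of informative censoring, logarithmic factor included. It is dominated by the first if and only if $r+1\ge2s(\nu+1)$. In Example A with $s=2$, for instance, a kernel in $\mathcal H^3$ allows the usual uniform rate $(\ln n/n)^{2/5}$.

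The indicators $\delta_i$ and the uniform norm are invariant under an increasing homeomorphism $G$ of $[0,1]$. Suppose that $G$ is known and that the assumptions hold for $(G(X_i),G(U_i))$. Then Theorem 5.2 applies to the estimator computed in the warped basis. As in [2], this permits vanishing or unbounded inspection densities.

### 5.2 Conclusion and discussion

When lifetimes are serially dependent, neighboring observations reveal how inspection depends on the lifetime. This identifies $F$, and for smooth enough kernels the usual rate is preserved.

The structural assumption is that the inspection times are conditionally independent, each depending on its own lifetime only. Our model thus does not contain that of [2], where inspections are noninformative but may have their own serial dependence. We have not treated adaptation to $r$, the minimax rate for $s>r+1$, or the numerical behavior of (4.3).

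## 6 Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. In the results on estimation they depend only on $s,r,\nu,L$ and the wavelet basis, and $n$ is large enough. We write $k_u,k_x$ for the partial derivatives of $k(u,x)$.

### 6.1 Auxiliary results

**Lemma 6.1** *(i) Let $k$ be admissible. Every Lipschitz function equals $\bar w$ for some bounded $w$, and there is a weight $\theta_k$ with zero residual and $\kappa_k(t)=k(t,t)$.*

*(ii) Under (2.2), $\theta_k\in\mathcal T$ for some $R=R(r,L)$. Moreover, for all $\theta\in\mathcal T$ and all $t,x$, the functions $\eta_\theta(t,\cdot)$ and $\eta_\theta(\cdot,x)$ have $\mathcal H^r$ norm at most $C$.*

**Proof of Lemma 6.1.** (i) For bounded $q$, the identity $k(u,x)=k(u,u)-\int_x^uk_x(u,y)dy$ and Fubini's theorem give
$$\int_x^tq(u)k(u,x)du=\int_x^t\Big(q(y)k(y,y)-\int_y^tq(u)k_x(u,y)du\Big)dy .$$
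So, for Lipschitz $\gamma$, we have $\gamma(x)-\gamma(t)=\int_x^tq(u)k(u,x)du$ for all $x$ as soon as
$$q(y)k(y,y)=-\gamma'(y)+\int_y^tq(u)k_x(u,y)\,du\quad\text{a.e.} \tag{6.1}$$
After division by $k(y,y)$, this is a Volterra equation of the second kind with bounded kernel. Its Neumann series converges to a solution with $\|q\|_\infty\le C\|\gamma'\|_\infty$.

With $t=1$, the function $w(u,d)=\gamma(1)+d\,q(u)$ satisfies $\bar w=\gamma$. With $\gamma=-k(t,\cdot)$, the solution defines $\lambda_k(t,\cdot)$, and the series shows that $\lambda_k$ is jointly measurable.

(ii) For $H\in\mathcal H^\sigma([0,1]^2)$ and $x_0\in[0,1]$, let $Vg(x)=\int_{x_0}^xH(x,u)g(u)du$. Then
$$\|Vg\|_{\mathcal H^{\min(\sigma,\sigma'+1)}}\le C\|H\|_{\mathcal H^\sigma}\|g\|_{\mathcal H^{\sigma'}},\qquad \sigma>0,\ \sigma'\ge0. \tag{6.2}$$
This is immediate when the minimum is at most $1$. The general case follows by induction from $(Vg)'(x)=H(x,x)g(x)+\int_{x_0}^x\partial_xH(x,u)g(u)du$.

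By Gronwall's lemma and repeated use of (6.2), a bounded solution of $g=g_0+Vg$ has an $\mathcal H^\sigma$ norm controlled by those of $g_0$ and $H$. Applied to (6.1), this bounds $\|\lambda_k(t,\cdot)\|_{\mathcal H^{r-1}}$.

An integration by parts in (3.1) gives
$$\eta_\theta(t,x)=k(t,x)-\kappa(t)-\Theta(t,x)k(x,x)-\int_x^t\Theta(t,u)k_u(u,x)\,du. \tag{6.3}$$
For $\theta=\theta_k$ this reads $\Theta(t,x)=S(t,x)+\int_x^t\Theta(t,u)H(u,x)du$, where
$$S(t,x)=\frac{k(t,x)-k(t,t)}{k(x,x)}\in\mathcal H^r,\qquad H(u,x)=-\frac{k_u(u,x)}{k(x,x)}\in\mathcal H^{r-1}.$$
The solution is $\Theta(t,x)=S(t,x)+\int_x^tS(t,u)\Gamma(u,x)du$, where the resolvent satisfies
$$\Gamma(v,x)=H(v,x)+\int_x^vH(v,u)\Gamma(u,x)du .$$
The last equation bounds $\Gamma(\cdot,x)$ in $\mathcal H^{r-1}$, and (6.2) then bounds $\Theta(\cdot,x)$ in $\mathcal H^r$. Since $\Theta$ is continuous and the $\lambda_k(t,\cdot)$ are uniformly Lipschitz, $\lambda_k$ is continuous. Thus $\theta_k\in\mathcal T$.

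The last assertion follows from (6.2), applied to (3.1) in the variable $x$ and to (6.3) in the variable $t$. $\square$

For $0<b\le1$, a *bump of width $b$* is a smooth function $\gamma$ with compact support in $(0,1)$, such that the support is covered by two intervals of length $Cb$ and $\|\gamma^{(m)}\|_\infty\le Cb^{-m}$ for $m=0,1,2$.

**Lemma 6.2** *We have $\|\mu\|_\circ\le2|\mu|([0,1])$ and*
$$\Big|\int_I\gamma g\Big|\le\|\gamma\|_{BV}|I|^{1/2}N(g). \tag{6.4}$$
*If $\gamma$ is a bump of width $b$, then*
$$|\mu(\gamma)|\le\|\gamma\mu\|_\circ\le Cb^{-1/2}\|\mu\|_\circ. \tag{6.5}$$

**Proof of Lemma 6.2.** The first bound is clear, and (6.4) follows by integration by parts. For (6.5), write $\Phi_{\gamma\mu}(v)=\gamma(v)\Phi_\mu(v)-\int_0^v\gamma'\Phi_\mu$. The first term vanishes at $v=1$, and $N(\gamma\Phi_\mu)\le CN(\Phi_\mu)$ by (6.4). The second is uniformly bounded by $Cb^{-1}b^{1/2}N(\Phi_\mu)$, by (6.4) on the intervals covering the support. $\square$

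**Lemma 6.3** *Example A satisfies (2.6) for every $\nu\ge0$, with constant $6/p$. Example B satisfies (2.6) with a constant depending only on $p$ and $\nu$.*

**Proof of Lemma 6.3.** The measures $\mu_0^\eta$ and $\mu_1^\eta$ have the same mass $m$. In Example A, $\mu_1^\eta=p\mu_0^\eta+(1-p)m\,dF$, so $p\|\mu_0^\eta\|_\circ\le3\|\mu_1^\eta\|_\circ$. We conclude with $\|\mu_1^\eta\|_\circ\le2\|\eta\|_\infty$.

For Example B, identify functions on $[0,1]$ with their even $2$-periodic extensions, and let $J_\nu$ be convolution with the law of $T$. This operator is self-adjoint and multiplies $\cos(\pi l\,\cdot)$ by $(1+\pi^2l^2)^{-\nu/2}$. As above, $p\|J_\nu\eta\,dx\|_\circ\le3\|\mu_1^\eta\|_\circ$.

If $g$ has mean zero, $\|g\,dx\|_\circ$ is the $1/2$-Hölder seminorm of its periodic second primitive. Hence, for all $g$, $\|g\,dx\|_\circ$ is equivalent to the periodic $B^{-3/2}_{\infty,\infty}$ norm $\sup_j2^{-3j/2}\|\Delta_jg\|_\infty$, where the $\Delta_j$ are Littlewood–Paley blocks. The operator $J_\nu$ is an isomorphism from $B^{-3/2-\nu}_{\infty,\infty}$ onto $B^{-3/2}_{\infty,\infty}$ (see [14, Chapter 3] for these facts). The result follows from
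$$2^{-3j/2}\|\Delta_j\eta\|_\infty\le C\big(2^{-j(3/2+\nu)}\|\Delta_j\eta\|_\infty\big)^\vartheta\|\eta\|_\infty^{1-\vartheta}.\qquad\square$$

Let $D_n$ be the uniform distance between the empirical distribution function of $(X_i,X_{i+1})_{1\le i<n}$ and the distribution function of $(X_0,X_1)$. Set
$$Z_n=\sup_{\theta\in\mathcal T}\max_{(\varphi,w)\in\mathcal D_n}|(\mathsf P_n-\mathsf P)(\xi_{\theta,\varphi},w)| .$$

**Proposition 6.1** *Under (2.2) and (2.4), $\mathbb ED_n^2\le C(\ln n)^4/n$ and $\mathbb EZ_n^2\le C\rho_n^2$.*

**Proof of Proposition 6.1.** *Upper bound for $D_n$.* We use the random sign argument of Rio [13, Chapter 7]. After applying $F$, we may assume that the margins are uniform. If $|g|\le1$, the covariance of $g(X_0,X_1)$ and $g(X_m,X_{m+1})$ is at most $4a_{m-1}$ in absolute value for $m\ge2$. So the empirical mean of $g$ has variance at most $C/n$.

Apply this to $g=\sum_Q\pm\mathbf 1_Q$, where $Q$ runs over the dyadic rectangles of one given shape, and average over independent signs. The variances of the empirical frequencies of these rectangles then sum to at most $C/n$.

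Let $n\le2^J<2n$. A quadrant with corner on the grid of mesh $2^{-J}$ is a disjoint union of dyadic rectangles, with at most one of each of $(J+1)^2$ shapes. By monotonicity and Minkowski's inequality, $(\mathbb ED_n^2)^{1/2}\le C(J+1)^2n^{-1/2}+2/n$.

*A bound for finite families.* Consider at most $n^C$ pairs $(v,w)$ with
$$\|v\|_2+\|w\|_2\le C,\qquad \|v\|_\infty\|w\|_\infty\le C/\rho_n,\qquad \|v\|_1\le C(\ln n)^{-2}.$$
We claim that
$$\mathbb E\max_{(v,w)}|(\mathsf P_n-\mathsf P)(v,w)|^2\le C\rho_n^2. \tag{6.6}$$
Given $X$, the terms $v(Y_i)w(Y_{i+1})$ with $i$ of fixed parity are independent and have second moments at most $C$. Bernstein's inequality gives, for $y\ge1$,
$$\mathbb P\Big(\big|\mathsf P_n(v,w)-\mathbb E(\mathsf P_n(v,w)\mid X)\big|>y\rho_n\Big)\le4n^{-cy}.$$
Next, $\mathbb E(\mathsf P_n(v,w)\mid X)$ is the empirical mean of $\bar v(X_i)\bar w(X_{i+1})$. By integration by parts, it differs from $\mathsf P(v,w)$ by at most
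$$\|\bar v\|_{BV}\|\bar w\|_{BV}D_n\le C(\ln n)^{-2}D_n.$$
A union bound and the estimate for $D_n$ prove (6.6).

*Upper bound for $Z_n$.* The first term $\varphi(u)$ of $\xi_{\theta,\varphi}$ is covered by (6.6). The function $u\mapsto\lambda(t,u)(d-\mathbf 1_{\{u>t\}})-\kappa(t)$ is left-continuous with $BV$ norm at most $C$, and $\|\varphi\|_1\le C(\ln n)^{-2}$. Hence, uniformly in $\theta$, the remaining term contributes at most
$$C\max_w\sup_{y\in[0,1],\,e\in\{0,1\}}|(\mathsf P_n-\mathsf P)(v_{y,e},w)|,\qquad v_{y,e}(u,d)=(\ln n)^{-2}\mathbf 1_{\{u\le y,\,d=e\}}.$$
Since $w\ge0$, monotonicity allows us to restrict $y$ to multiples of $1/n$, at a cost $C/n$. Then (6.6) applies again. $\square$

**Proposition 6.2** *Under (2.2) and (2.4), with $\sigma=\min(s,r)$,*
$$\mathbb E\|\hat h-h\|_\infty^2\le C(\ln n/n)^{2\sigma/(2\sigma+1)}.$$

**Proof of Proposition 6.2.** By (6.2), $\|h\|_{\mathcal H^\sigma}\le C$. Let $\beta_{j,\ell}=\langle h,\psi_{j,\ell}\rangle$. As in the preceding proof,
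$$|\mathbb E(\hat\beta_{j,\ell}\mid X)-\beta_{j,\ell}|\le d_j:=C2^{-j/2}(D_n+1/n).$$
For $K$ large, Bernstein's inequality shows that, with probability at least $1-Cn^{-4}$, all the empirical coefficients in (4.1) are within $K\rho_n/2$ of their conditional means. On this event, treating the cases $d_j\ge K\rho_n/4$ and $d_j<K\rho_n/4$ separately, we get
$$\big|\hat\beta_{j,\ell}\mathbf 1_{\{|\hat\beta_{j,\ell}|\ge K\rho_n\}}-\beta_{j,\ell}\big|\le3\min(|\beta_{j,\ell}|,K\rho_n)+7d_j .$$
With (3.4), this yields
$$\|\hat h-h\|_\infty\le C\Big(\rho_n+\sum_{j\le j_1}\min(2^{-j\sigma},2^{j/2}\rho_n)+D_n\ln n+2^{-j_1\sigma}\Big)\le C\big(\rho_n^{2\sigma/(2\sigma+1)}+D_n\ln n\big).$$
Off the event, $\|\hat h-h\|_\infty\le Cn$. Proposition 6.1 completes the proof. $\square$

The next proposition converts small observable moments into a small residual. Set $b_n=\rho_n^{1/(r+\nu+2)}$.

**Proposition 6.3** *Assume (2.2). Let $\theta\in\mathcal T$ and $z\ge1$ satisfy $|\mathsf P(\xi_{\theta,\varphi},w)|\le z\rho_n$ for all $(\varphi,w)\in\mathcal D_n$. Fix $t\in[0,1]$ and put $\eta=\eta_\theta(t,\cdot)$.*

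*(i) If $(\ln n)^4\le2^j\le n/\ln n$, there is a function $\eta_j$ with*
$$\|\eta_j-\eta\|_\infty\le C2^{-jr},\qquad \|\mu_1^{\eta_j}\|_\circ\le Cz2^{j/2}\rho_n .$$

*(ii) If (2.6) also holds, then $\big|\int_0^t\eta\,dF\big|\le Czb_n^{r+1}$.*

**Proof of Proposition 6.3.** (i) Let $\varphi=\phi_{j,\ell}$, $g_\ell=\bar\xi_{\theta,\varphi}$ and $\mu=\mu_1^{g_\ell}$. Conditional independence gives $\mathsf P(\xi_{\theta,\varphi},w)=\mu(\bar w)$. The hypothesis therefore says that
$$|\mu([0,1])|\le z\rho_n,\qquad |I|^{-1/2}\Big|\int_Ih_\mu\Big|\le z\rho_n$$
for all dyadic $I$ with $|I|\ge2^j\rho_n^2$.

By (3.3), $\|h_\mu\|_\infty\le C\|g_\ell\|_\infty\le C2^{-j/2}$. So the second inequality holds, up to a constant, for shorter dyadic intervals too. Every interval is, up to a null set, a disjoint union of dyadic intervals with at most two of each length. Thus $N(h_\mu)\le Cz\rho_n$.

Now (3.2) with the true weight reads
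$$\Phi_\mu(v)=\frac1{\kappa_k(v)}\Big(h_\mu(v)+\int_0^v\lambda_k(v,u)h_\mu(u)du\Big).$$
Lemma 6.1 and (6.4) give $N(\Phi_\mu)\le CN(h_\mu)$. Hence $\|\mu_1^{g_\ell}\|_\circ\le Cz\rho_n$.

Put $\eta_j=\sum_\ell\phi_{j,\ell}(t)g_\ell$. The second claim follows by linearity. The first follows from (3.3) and (3.4), applied to $\eta_\theta(\cdot,x)$.

(ii) *A bound for bumps.* Let $B=\|\eta\|_\infty+b_n^r$. Let $\gamma$ be a bump of width $b=qb_n$, with $1\le q\le1/b_n$. Choose $j$ with $2^{-j}\le b_nq^{-3/4}<2^{1-j}$. This level is allowed in (i), and $\|\eta_j\|_\infty\le CB$. By (i), (6.5) and (2.6),
$$\Big|\int\eta\gamma\,dF\Big|\le Cb2^{-jr}+Cb^{-1/2}\big(z2^{j/2}\rho_n\big)^\vartheta B^{1-\vartheta}.$$
Since $r\ge2$, we have $b2^{-jr}\le b_n^{r+1}q^{-1/2}$. We also have $2^{j/2}\rho_n\le Cb_n^{r+\nu+3/2}q^{3/8}$, $(\nu+3/2)\vartheta=3/2$ and $b_n^r\le(zb_n^r)^\vartheta B^{1-\vartheta}$. Therefore
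$$\Big|\int\eta\gamma\,dF\Big|\le Cq^{-1/8}\,b_n\,(zb_n^r)^\vartheta B^{1-\vartheta}. \tag{6.7}$$

*Upper bound for $B$.* Let $I\subset[0,1]$ have length $b_n$. There is a Taylor polynomial $p$ of degree less than $r$ with $\sup_I|\eta-p|\le Cb_n^r$. Let $\chi_I$ be the rescaling to $I$ of a fixed nonzero, nonnegative function in $C_c^\infty(0,1)$. If $p\neq0$, set $\gamma=\chi_Ip/\sup_I|p|$.

By equivalence of norms on polynomials and $f\ge1/L$, $\gamma$ is a bump of width $b_n$ and $\int p\gamma\,dF\ge cb_n\sup_I|p|$. Apply (6.7) with $q=1$ and take the supremum over $I$. We obtain $B\le C(zb_n^r)^\vartheta B^{1-\vartheta}$, that is,
$$B\le Czb_n^r. \tag{6.8}$$

*Conclusion.* Let $S$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\gamma_b(x)=S(x/b)S((t-x)/b)$. Then $\gamma_b=0$ for $b\ge1/2$, the difference $\gamma_b-\gamma_{2b}$ is a bump of width $b$, and $\|\mathbf 1_{[0,t]}-\gamma_{b_n}\|_1\le4b_n$. Telescoping over $b=2^ib_n$ and using (6.7) and (6.8), we get
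$$\Big|\int_0^t\eta\,dF\Big|\le Cb_nB+Czb_n^{r+1}\sum_{i\ge0}2^{-i/8}\le Czb_n^{r+1}.\qquad\square$$

### 6.2 Proof of Theorem 5.1

**Proof of (i).** Take $\theta=(\lambda,\kappa)=\theta_{\tilde k}$. Bars and residuals refer to $k$. Let $J$ be a finite subset of $\mathbb Z\setminus\{0\}$. Computing in the model $(\tilde X,\tilde k)$ and using (3.3), we have
$$\mathbb E\Big(\xi_{\theta,\varphi}(Y_0)\prod_{j\in J}w_j(Y_j)\Big)=0$$
for all bounded $\varphi$ and $w_j$. In the model $(X,k)$, this means that $\bar\xi_{\theta,\varphi}(X_0)$ is orthogonal to $\prod_{j\in J}\bar w_j(X_j)$.

By Lemma 6.1, the $\bar w_j$ range over all Lipschitz functions. A monotone class argument and (2.3) give $\bar\xi_{\theta,\varphi}(X_0)=0$ a.s. Let $\varphi$ run over indicators of rational intervals. We find that $\eta_\theta(\cdot,x)=0$ a.e., for $F$-almost every $x$.

For Lipschitz $\gamma$, define
$$w_\gamma(u,d)=\gamma(1)-d\Big(\frac{\gamma'(u)}{\kappa(u)}+\int_u^1\frac{\gamma'(t)}{\kappa(t)}\lambda(t,u)\,dt\Big).$$
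Fubini's theorem gives
$$\bar w_\gamma(x)=\gamma(1)-\int_x^1\gamma'(t)\Big(1+\frac{\eta_\theta(t,x)}{\kappa(t)}\Big)dt=\gamma(x)$$
for $F$-almost every $x$. Under $\tilde k$ the residual vanishes, so the same identity holds for all $x$. Hence, for every finite family of indices,
$$\mathbb E\prod_j\gamma_j(X_j)=\mathbb E\prod_jw_{\gamma_j}(Y_j)=\mathbb E\prod_j\gamma_j(\tilde X_j),$$
and $X$ and $\tilde X$ have the same law.

Finally, compute $\mathbb E\big(\varphi(U_0)\prod_{j\in J}w_{\gamma_j}(Y_j)\big)$ in both models. This shows that the Lipschitz function $x\mapsto\int\varphi(u)(k-\tilde k)(u,x)du$ satisfies the premise of (2.3). It therefore vanishes $F$-a.e., and indicators of rational intervals give the claim on the kernels. $\square$

**Proof of (ii).** Let the transition density $\pi$ take values in $[1/B,B]$. The stationary density $f$ then does too. Let $\eta$ violate (2.3), with $\|\eta\|_\infty\le1$. Put $\varepsilon=1/(10B^4)$ and
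$$k(u,x)=1+\varepsilon(u-1/2)\eta(x),$$
$$\Lambda g(t)=\frac d{dt}\int_0^tk(t,x)g(x)dx=k(t,t)g(t)+\varepsilon\int_0^t\eta g .$$
The kernel $k$ is admissible. If $\int\eta g=0$, then $\int_0^1k(u,x)g(x)dx=\int g$ for all $u$, and consequently
$$\int_0^1\Lambda g=\int_0^1 g,\qquad \int_0^u\Lambda g=\int_0^uk(u,x)g(x)dx,\qquad \int_u^1\Lambda g=\int_u^1k(u,x)g(x)dx. \tag{6.9}$$

Let $p_m$ be the density of $(X_1,\dots,X_m)$, and set $\tilde p_m=\Lambda^{\otimes m}p_m$. By the choice of $\eta$, we have $\int\eta(x_i)p_m(x)dx_i=0$ for each $i$. This property is preserved by linear operations on the other coordinates. So (6.9) can be used one coordinate at a time. In particular, the $\tilde p_m$ have integral one and form a consistent, shift-invariant family.

To check positivity, fix $t_1,\dots,t_m$, and let $g_1=f$ and $g_{i+1}(x')=\Lambda\big(g_i\,\pi(\cdot,x')\big)(t_i)$. Then $\tilde p_m(t_1,\dots,t_m)=\Lambda g_m(t_m)$. Suppose that $g_i>0$ and $\sup g_i\le4B^2\inf g_i$, as is true for $i=1$. Then
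$$\Big|\frac{g_{i+1}(x')}{g_i(t_i)}-\pi(t_i,x')\Big|\le\frac{\varepsilon B}2+4\varepsilon B^3\le\frac1{2B}.$$
Thus $g_{i+1}/g_i(t_i)$ takes values in $[1/(2B),2B]$, and the property passes to $g_{i+1}$. The same bound with $1$ in place of $\pi$ gives $\tilde p_m>0$.

Kolmogorov's theorem provides a stationary process $\tilde X$ with densities $\tilde p_m$. By (6.9), the models $(\tilde X,1)$ and $(X,k)$ give the same law of the observations. However,
$$\tilde F(t)-F(t)=\varepsilon(t-1/2)\int_0^t\eta f,$$
which is not identically zero. $\square$

### 6.3 Proof of Theorem 5.2

We have $\theta_k\in\mathcal T$ and $\mathsf P(\xi_{\theta_k,\varphi},w)=0$, so $\mathcal C_n(\hat\theta)\le Z_n+1/n$. Hence $\hat\theta$ satisfies the hypothesis of Proposition 6.3 with
$$z=1+(2Z_n+1/n)/\rho_n,$$
and $\mathbb Ez^2\le C$ by Proposition 6.1. From (3.2) and (4.3),
$$\|\hat F-F\|_\infty\le C\|\hat h-h\|_\infty+C\sup_t\Big|\int_0^t\eta_{\hat\theta}(t,x)\,dF(x)\Big|. \tag{6.10}$$
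Propositions 6.2 and 6.3 give
$$\mathbb E\|\hat F-F\|_\infty^2\le C(\ln n/n)^{2\sigma/(2\sigma+1)}+Cb_n^{2r+2},\qquad\sigma=\min(s,r).$$
This is the stated bound if $s\le r$. If $s>r$, the first term is dominated by the second, because $2r/(2r+1)\ge(r+1)/(r+2)$.

For consistency, apply Proposition 6.3(i) at the smallest allowed level:
$$\sup_t\big\|\mu_1^{\eta_{\hat\theta}(t,\cdot)}\big\|_\circ\le Cz(\ln n)^2\rho_n+C(\ln n)^{-4r}.$$
The right side tends to zero in probability. The functions $\eta_{\hat\theta}(t,\cdot)$ lie in a fixed ball of $\mathcal H^r$, which is compact for the uniform norm. On this ball, $\eta\mapsto\|\mu_1^\eta\|_\circ$ is continuous. It vanishes only at $0$, by completeness and $f>0$. So $\|\eta_{\hat\theta}\|_\infty$ is bounded and tends to zero in probability, and (6.10) concludes the proof. $\square$

### 6.4 Proof of Theorem 5.3

**Reduction to pairs.** Let $P$ be a symmetric law on $[0,1]^2$ with marginal $F$. Cut $\mathbb Z$ by a stationary renewal process into blocks of length $1$ or $2$, each length having probability $1/2$. Fill the blocks independently, according to $F$ or $P$. The resulting process is stationary, and $(X_0,X_1)$ has law $\frac13P+\frac23F\otimes F$.

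The labels "single", "first" and "second" form an irreducible aperiodic Markov chain. For $m\ge2$, $a_m$ is at most the mixing coefficient of this chain. So (2.4) holds with an absolute constant.

We will build models $(P_j,k_j)$, $0\le j\le J$. Let $m_j$ be the density of the two observations in a block of length $2$. Revealing the labels and completing the boundary blocks can only increase Kullback–Leibler divergences, and a single observation is a marginal of a pair. Hence the divergence of the $j$-th law of $(Y_1,\dots,Y_n)$ from the $0$-th is at most $n\int(m_j-m_0)^2/m_0$.

We use [19, Theorem 2.5] in the following form. Suppose that $J\ge2$, that these divergences are at most $(\ln J)/10$, and that the $F_j$ are at mutual uniform distance at least $\Delta$. Then the minimax squared risk is at least $c\Delta^2$.

In both constructions, $k_0\equiv1$, $F_0$ is uniform, and $P_0$ dominates half the Lebesgue measure. Therefore
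$$m_0(y,y')\ge\tfrac12p(y)p(y'),\qquad\text{where } p(u,1)=u,\quad p(u,0)=1-u. \tag{6.11}$$

Fix $\omega\in C_c^\infty(-1,1)$ with $\omega(0)=1$ and $\int\omega=0$. Given a small $b$, take $J\ge c/b$ points $t_j\in[1/3,2/3]$ spaced by $4b$, and set $\omega_j=\omega((\cdot-t_j)/b)$. Each choice of $b$ below gives $\ln J\ge c\ln n$. It is thus enough to prove
$$\int(m_j-m_0)^2/m_0\le Cc_0^2\rho_n^2, \tag{6.12}$$
where the amplitude $c_0\in(0,1]$ is then chosen small.

**First term.** Take $b=\rho_n^{2/(2s+1)}$, $k_j\equiv1$ and $F_j(t)=t+c_0b^s\omega_j(t)$. For $0\le j\le J$, let $P_j$ be the equal mixture of $F_j\otimes F_j$ and the diagonal coupling of $F_j$. By Lemma 6.3 (Example A with $p=1/6$), these models belong to the class.

Put $A_{(u,1)}=[0,u]$ and $A_{(u,0)}=(u,1]$. Viewing $F_j$ as a measure, we have
$$m_j(y,y')=\tfrac12F_j(A_y)F_j(A_{y'})+\tfrac12F_j(A_y\cap A_{y'}).$$
For an interval $A$, $|F_j(A)-F_0(A)|\le Cc_0b^s$. This difference vanishes unless $A$ has an endpoint in $S_j=\operatorname{supp}\omega_j\subset[1/4,3/4]$. If it is nonzero for $A=A_y\cap A_{y'}$, then $p(y),p(y')\ge1/4$. It follows that
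$$|m_j-m_0|(y,y')\le Cc_0b^s\big(\mathbf 1_{S_j}(u)+\mathbf 1_{S_j}(u')\big)p(y)p(y').$$
With (6.11), this proves (6.12), since $b^{2s+1}=\rho_n^2$. The separation $\Delta=c_0b^s$ gives the first term.

**Second term: construction.** Take $b=b_n$ and $\varepsilon=c_0b^r$. Note that $\varepsilon/b\to0$. Fix an integer $M\ge\nu$, and a smooth $\chi$ with compact support in $(-2,-1)\cup(1,2)$ such that
$$\int_{-2}^{-1}\chi=1,\qquad \int x^m\chi(x)dx=0\quad(0\le m\le M).$$
To obtain it, choose the right part so as to cancel the moments of the left part. Put $\chi_j=\chi((\cdot-t_j)/b)$ and $\chi_j^-=\chi_j\mathbf 1_{[0,t_j]}$. The supports of $\chi_j$ and $\omega_j$ are disjoint.

Define a kernel and a mass-preserving map on signed measures by
$$k_j(u,x)=1+\varepsilon\omega_j(u)\chi_j(x),\qquad \Lambda_j\mu=\mu-\varepsilon\mu(\chi_j^-)\,\omega_j'(x)dx .$$
The inverse of $\Lambda_j$ is obtained by changing the sign of $\varepsilon$. With $J_\nu$ as in the proof of Lemma 6.3, define
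$$P_0(g\otimes g')=\tfrac12\int g\int g'+\tfrac12\int g\,J_\nu g',\qquad P_j=(\Lambda_j\otimes\Lambda_j)P_0 ,$$
where $g$ and $g'$ denote arbitrary bounded functions.

Since $P_0$ has uniform margins, $P_j-P_0$ has a Lebesgue density bounded by $C\varepsilon/b\le1/2$. So $P_j$ is a symmetric probability law. Its marginal is
$$F_j(t)=t-\varepsilon b\,\omega_j(t).$$
Condition (2.2) holds because $s\le r+1$. The variable $U_1$ is uniform because $\int\chi_j\,dF_j=0$.

**Second term: verification of (2.6).** Model $0$ is Example B with $p=1/6$. The law of $(X_0,X_1)$ in model $j$ is the image of that in model $0$ under $\Lambda_j\otimes\Lambda_j$. Given $\eta$, set
$$\tilde\eta=\eta-\varepsilon\chi_j^-\int\omega_j'\eta,$$
so that $\|\tilde\eta\|_\infty\le2\|\eta\|_\infty$. Write $\mu_i$ for $\mu_i^\eta$ in model $j$, and $\tilde\mu_i$ for $\mu_i^{\tilde\eta}$ in model $0$. Then $\mu_1=\Lambda_j\tilde\mu_1$. By disjointness of the supports,
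$$\tilde\mu_1=\mu_1+\varepsilon\mu_1(\chi_j^-)\,\omega_j'\,dx,\qquad \mu_0=\tilde\mu_0+\varepsilon\tilde\mu_0(\omega_j')\,\chi_j^-\,dx-\varepsilon b\,\omega_j'\,\tilde\mu_0 .$$
Both $\chi_j^-$ and $b\omega_j'$ are bumps of width $b$, so Lemma 6.2 gives
$$\|\tilde\mu_1\|_\circ\le(1+C\varepsilon b^{-1/2})\|\mu_1\|_\circ,\qquad \|\mu_0\|_\circ\le(1+C\varepsilon b^{-1/2})\|\tilde\mu_0\|_\circ .$$
Hence model $j$ satisfies (2.6), with at most $8$ times the constant of model $0$.

**Second term: proof of (6.12).** Let $E_k\mu(y)=\int_{A_y}k(u,x)\mu(dx)$ for $y=(u,d)$, and put $\zeta_j(u,d)=(1-d)\omega_j(u)$. The key identity is
$$E_{k_j}\Lambda_j\mu=E_1\mu+\varepsilon\mu(\chi_j)\zeta_j. \tag{6.13}$$
Indeed, $\chi_j\mathbf 1_{[0,u]}=\chi_j^-$ whenever $\omega_j(u)\ne0$. So for $d=1$ the two perturbations cancel, and the left side is $\mu([0,u])$. The sum of the left side over $d$ is $\mu([0,1])+\varepsilon\omega_j(u)\mu(\chi_j)$, which gives the case $d=0$.

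Apply (6.13) to both coordinates. With $G_j(u)=\int_0^uJ_\nu\chi_j$ and $g_j(u,d)=(d-1/2)G_j(u)$, we obtain
$$m_j-m_0=\varepsilon(\zeta_j\otimes g_j+g_j\otimes\zeta_j)+\tfrac12\varepsilon^2\langle\chi_j,J_\nu\chi_j\rangle\,\zeta_j\otimes\zeta_j. \tag{6.14}$$

By the smoothness and vanishing moments of $\chi$, the $l$-th cosine coefficient of $\chi_j$ is at most $Cb\min\{(lb)^{M+1},(lb)^{-2}\}$ in absolute value. Parseval's identity gives
$$\langle\chi_j,J_\nu\chi_j\rangle\le Cb^{\nu+1},\qquad \|G_j\|_2^2\le Cb^{2\nu+3}.$$

For $\nu>0$, the density of $T$ is the Bessel kernel, a gamma scale mixture of Gaussian densities [15, Chapter V]. It is smooth away from the origin and its derivatives decay exponentially. Taylor's formula and the vanishing moments therefore give $|J_\nu\chi_j|\le Cb^{M+2}$ outside $[1/4,3/4]$. This bound is trivial for $\nu=0$. As $G_j(0)=G_j(1)=0$, we get $|G_j(u)|\le Cu(1-u)b^{M+2}$ on that set. Thus
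$$\int\frac{g_j^2}p=\frac14\int_0^1\frac{G_j(u)^2}{u(1-u)}du\le Cb^{2\nu+3},\qquad \int\frac{\zeta_j^2}p\le Cb .$$
Combining these bounds with (6.11) and (6.14), we find
$$\int\frac{(m_j-m_0)^2}{m_0}\le C(\varepsilon^2+\varepsilon^4)b^{2\nu+4}\le Cc_0^2b_n^{2(r+\nu+2)}=Cc_0^2\rho_n^2 .$$
This is (6.12). The separation $\Delta=\varepsilon b=c_0b_n^{r+1}$ gives the second term, and Theorem 5.3 is proved. $\square$
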